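# Exact minimax regret of empirical Bayes tests for the continuous one-parameter exponential family

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax regret of the empirical Bayes linear loss two-action problem is determined up to a factor $1+o(1)$. Near any prior with an interior critical point it equals $T_n^3/(6\pi nv)$, where $v$ is the posterior variance at the critical point and $T_n$ is given by an extremal problem for subharmonic functions. The lower bound holds for every exponential family with positive continuous densities on an interval, and for all tests. A single monotone kernel rule attains it whenever the sample space has a finite endpoint or the densities are log-concave. The rate is $(\log n)^3/n$ for every family with a finite endpoint, $(\log n)^{3/2}/n$ for the normal family, and $(\log\log n)^3/n$ for log-concave families with a bounded natural parameter space. The constants are explicit in all three cases.

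*Key words and phrases.* Empirical Bayes, monotone tests, exact minimax constant, subharmonic functions.

## 1. Introduction

In the component problem, a parameter $\theta$ is drawn from an unknown prior $G$, and $X$ is then drawn from the density

$$f(x|\theta)=m(x)h(\theta)e^{x\theta},\qquad -\infty\le a<x<b\le\infty. \tag{1.1}$$

Here $m$ is positive and continuous on $(a,b)$, and $\theta$ ranges over the natural parameter space $\Omega$. For an interior point $\theta_0$ of $\Omega$, one must choose between $H_0:\theta\le\theta_0$ and $H_1:\theta>\theta_0$. A wrong choice costs $|\theta-\theta_0|$.

An empirical Bayes (EB) test $\phi_n(X_1,\dots,X_n;x)\in[0,1]$ is the probability of choosing $H_1$ when $X=x$. It is based on independent past observations $X_i$ from the marginal density $f_G$. Its *regret* $\Delta_n(G,\phi_n)$ is its unconditional Bayes risk minus the risk of the Bayes test.

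Johns and Van Ryzin (1972) and van Houwelingen (1976) obtained polynomial rates for the regret, and Stijnen (1985) found limit laws for particular rules. Karunamuni (1996) posed the minimax problem and proposed $n^{-2(r-1)/(2r+1)}$, with $r$ a smoothness index, as the optimal rate for the normal and scale exponential families. Liang (2000) showed that the normal family admits the faster rate $(\log n)^{3/2}/n$. Pensky (2003) attained that rate adaptively and proved a lower bound of order $(\log n)^{1/2}/(n\log\log n)$. As we recall them, Gupta and Li (2001) and Liang (2004) give lower bounds of the matching order, so we claim no novelty for the order in the normal case. For the general family (1.1), the best upper bound known to us is $(\log n)^{3+\varepsilon}/n$, due to Li and Gupta (2002). For the related problem of estimation under squared error, see Polyanskiy and Wu (2021).

This leaves two questions. What is the optimal rate for a given family? What is the optimal constant? We answer both with the quantity

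$$\Delta_n^*(G)=\frac{T_n(c_G)^3}{6\pi n\,v_G}. \tag{1.2}$$

Here $c_G$ is the critical point of the Bayes test, $v_G=\operatorname{Var}_G(\theta|X=c_G)$, and $T_n$, defined in (2.5), does not depend on $G$. Its main values are as follows.

| Family | $T_n(c)\sim$ |
|---|---|
| $a$ and $b$ finite | $\log n\big/\big[(b-a)\sin\frac{\pi(c-a)}{b-a}\big]$ |
| $a$ finite, $b=\infty$ | $\log n/[\pi(c-a)]$ |
| normal $(\theta,1)$ | $(\log n)^{1/2}$ |
| $\Omega$ bounded, of length $\ell$ | $(\ell/\pi)\log\log n$ |

Section 2 proves that (1.2) is a local asymptotic minimax lower bound in every family (1.1). Section 3 constructs a monotone rule that attains it under a tail condition. That condition is automatic if $a$ or $b$ is finite, or if $m$ is log-concave. To our knowledge, the constant was not known for any family, and the order was not known in this generality.

The pairing of sinc-type kernels with the van Trees inequality comes from efficient estimation of analytic densities [Golubev and Levit (1996)]. The derivation of a kernel from a modulus of continuity follows Donoho and Liu (1991). Building an analytic function under a subharmonic majorant is a standard use of the $\bar\partial$-estimate of Hörmander (1990). Our contribution is to identify $T_n$ and to show that it governs both the least favorable priors and the best kernels.

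## 2. Sharp minimax lower bounds on the regret

Replacing $\theta$ by $\theta-\theta_0$ and $m$ by $f(\cdot|\theta_0)$, we assume that $\theta_0=0$ and that $m$ is a probability density. The letter $C$ denotes positive constants independent of $n$. Put $\kappa=-\log h$ on $\Omega$ and $\kappa=\infty$ elsewhere, so that $\kappa(0)=0$. Let

$$Q(x)=\sup_\theta\{x\theta-\kappa(\theta)\}. \tag{2.1}$$

The convex functions $Q$ and $\kappa$ are conjugate to each other. The function $Q$ has minimum $0$, is finite exactly on $(a,b)$, and tends to $\infty$ at both ends of $(a,b)$. It grows at least linearly because $0$ is interior to $\Omega$.

Moreover, $Q'$ is locally Lipschitz. Indeed, for $x$ in a compact interval, the maximizer $Q'(x)$ in (2.1) stays in an interval $\{|\theta|\le C,\ \kappa(\theta)\le C\}$. There $\kappa''(\theta)=\operatorname{Var}_\theta X$ is bounded away from zero, since $f(\cdot|\theta)$ is bounded away from zero on a fixed interval.

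Write $z=x+iy$ and $S=\{z:a<x<b\}$. We regard $Q$ as the subharmonic function $z\mapsto Q(x)$ on $S$. For a finite signed measure $\mu$ on $\Omega$ with total variation $\|\mu\|$, put

$$F_\mu(z)=\int e^{z\theta-\kappa(\theta)}\,d\mu(\theta),\qquad\text{so that}\quad |F_\mu(z)|\le\|\mu\|e^{Q(x)}. \tag{2.2}$$

This function is analytic on $S$. By Cauchy's estimates, each of its derivatives is bounded by $C\|\mu\|$ on compact sets.

For a prior $G$ we have $f_G=mF_G$ and $E_G(\theta|X=x)=F_G'(x)/F_G(x)$. As in Karunamuni (1996), let $\mathscr G$ be the class of priors whose posterior mean takes both signs. For $G\in\mathscr G$, the function $F_G'$ is strictly increasing and has a unique zero $c_G$. The Bayes test is $\phi_G=1_{\{x>c_G\}}$, we have $v_G=F_G''(c_G)/F_G(c_G)$, and

$$\Delta_n(G,\phi_n)=E\int_a^b m\,|F_G'|\,|\phi_n-\phi_G|\,dx. \tag{2.3}$$

Let $L=\frac12\log n$. Call a subharmonic function $u$ on $S$ *admissible* if

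$$u\le Q+L\ \text{ on } S,\qquad u\le Q\ \text{ on }(a,b). \tag{2.4}$$

Let $U_n$ be the supremum of all admissible functions. It is even in $y$. Define

$$T_n(c)=\limsup_{y\downarrow0}\frac{U_n(c+iy)-Q(c)}{y},\qquad \Lambda_n=\int_{-\infty}^{\infty}\frac{\min\{Q(t),L\}}{1+t^2}\,dt. \tag{2.5}$$

For large $n$, the growth of $Q$ gives $C^{-1}\log\log n\le\Lambda_n\le\pi L$. Lemma 2.1 will show that $T_n(c)\asymp\Lambda_n$.

**THEOREM 2.1.** *Let $G_0\in\mathscr G$ have a finite moment of order $p\ge0$. Suppose that, for some $\varepsilon_0>0$, the class $\mathscr G^*\subseteq\mathscr G$ contains every $G\in\mathscr G$ with $\int(1+|\theta|)^p\,d|G-G_0|<\varepsilon_0$. Then*

$$\liminf_{n\to\infty}\ \inf_{\phi_n}\ \sup_{G\in\mathscr G^*}\frac{\Delta_n(G,\phi_n)}{\Delta_n^*(G_0)}\ge1, \tag{2.6}$$

*where the infimum is over all EB tests.*

**REMARK 2.1.** With $p=0$, the theorem applies to every total variation neighborhood of every $G_0\in\mathscr G$. Larger $p$ shows that moment restrictions do not help. In particular, no family (1.1) has a local minimax rate faster than $(\log\log n)^3/n$.

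The proof needs two lemmas. We use standard facts on subharmonic functions, for which see Ransford (1995, Chapters 2 and 3). Write $Pg$ for the Poisson integral in the upper half-plane of a function $g$ on the real line. For $M\ge0$, let $I_M=\{Q<M+L\}$ and $g_M=\min\{(Q-M)_+,L\}$.

**LEMMA 2.1.**

(i) *Let $u$ be subharmonic on $S\cap\{y>0\}$, with $u\le Q+L$ and $\limsup_{z\to t}u(z)\le Q(t)$ for all $t\in(a,b)$. Then $u\le U_n$. In particular, $Pg_0\le U_n$.*

(ii) *$U_n$ is admissible and $U_n\ge Q$. For $x\in I_M$ and $y>0$,*

$$U_n(z)\le M+Pg_M(z)+3L\,P1_{I_M^c}(z)\le M+4Pg_M(z). \tag{2.7}$$

*If $Q\le M$ on $[x-\rho,x+\rho]$, then, with $C_\rho$ depending only on $\rho$,*

$$U_n(x+iy)\le M+C_\rho(1+x^2)\Lambda_n|y|. \tag{2.8}$$

(iii) *Let $J$ be a compact interval whose closed $2R$-neighborhood lies in $(a,b)$. Then $T_n(c)\asymp\Lambda_n$ uniformly on $J$. For large $n$, all $c\in J$ and $|z-c|\le R/2$,*

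$$\big|U_n(z)-T_n(c)|y|\big|\le C_0\frac{|z-c|}{R}\,T_n(c)|y|+C, \tag{2.9}$$

*where $C_0$ is an absolute constant.*

**PROOF.** (i) Extend $\max(u,Q)$ evenly in $y$, giving it the value $Q$ on the real axis. The extension is upper semicontinuous. It has the submean property at real points, because it majorizes $Q$ and equals $Q$ there. Hence it is admissible.

(ii) Since $Q$ is admissible, $U_n\ge Q$. Any admissible $u$ is at most $M+2L$ on the closed half-strip above the bounded interval $I_M$. On the base, $u\le M+g_M$. On the vertical sides, $P1_{I_M^c}\ge1/2$ and $Pg_M\ge L/2$. The extended maximum principle therefore gives (2.7).

The upper semicontinuous regularization of $U_n$ is subharmonic and at most $Q+L$. By (2.7) with $M=Q(t)$, it is at most $Q(t)$ at each real $t$. So it is admissible and equals $U_n$.

For (2.8), note that $g_M\le g_0$, that $g_M(t)=0$ for $|t-x|\le\rho$, and that $1+t^2\le C_\rho(1+x^2)(t-x)^2$ for all other $t$.

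(iii) Let $[a',b']$ be the $2R$-neighborhood of $J$. Let $\omega_{a',b'}$ be the bounded harmonic function on the half-strip above $(a',b')$ that equals $0$ on the base and $1$ on the sides. The maximum principle gives

$$U_n\le\max_{[a',b']}Q+L\,\omega_{a',b'}. \tag{2.10}$$

Thus, for large $n$, $U_n<L$ on every half-disc $D=\{|z-c|<R,\ y>0\}$ with $c\in J$. The Poisson modification of $U_n$ on a closed disc inside $D$ is then admissible. Hence $U_n$ is harmonic in $D$.

Let $q$ be harmonic in $D$ with boundary values $Q$. As $Q'$ is Lipschitz, $Q+Cy(R-y)$ is superharmonic for a suitable $C$. So $Q\le q\le Q+Cy(R-y)$. The harmonic function $g=U_n-q$ is nonnegative and vanishes on the diameter. By reflection,

$$g(c+\rho e^{i\alpha})=\sum_{k\ge1}a_k\rho^k\sin k\alpha,\qquad a_k\rho^k=\frac2\pi\int_0^\pi g(c+\rho e^{i\alpha})\sin k\alpha\,d\alpha .$$

Since $g\ge0$ and $|\sin k\alpha|\le k\sin\alpha$, we get $|a_k|\le ka_1R^{1-k}$. Consequently $|g-a_1y|\le C_0a_1y|z-c|/R$ for $|z-c|\le R/2$. Also $a_1\le T_n(c)\le a_1+C$, and (2.9) follows.

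Finally, for a small fixed $y_0>0$, (i) and (2.7) give $U_n(c+iy_0)\asymp\Lambda_n\to\infty$. Then (2.9) gives $T_n(c)\asymp\Lambda_n$. □

We record two consequences of (2.9):

$$\begin{aligned}&T_n(c_n')/T_n(c_n)\to1&&\text{if } c_n,c_n'\in J \text{ and } c_n'-c_n\to0,\\ &T_n(c)\sim U_n(i)\ \text{ uniformly on } J&&\text{if }(a,b)=\mathbb R.\end{aligned} \tag{2.11}$$

For the first, apply (2.9) with both centers at $z=c_n+iy_0$, with $y_0$ arbitrarily small. For the second, take $z=i$ and $R$ arbitrarily large.

Both the lower and the upper bound use the function

$$k_\sigma(z)=-\frac{d}{dz}\frac{\sin\sigma z}{\pi z}=\frac1\pi\int_0^\sigma s\sin(sz)\,ds.$$

It satisfies

$$k_\sigma'(0)=\int_{\mathbb R}k_\sigma^2=\frac{\sigma^3}{3\pi},\qquad |k_\sigma(z)|\le\sigma^2e^{\sigma|y|},\qquad |k_\sigma(x)|\le\frac{C\sigma^2}{1+\sigma|x|}. \tag{2.12}$$

The next lemma realizes $k_\sigma$ locally as a perturbation of the prior.

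**LEMMA 2.2.** *Suppose that $0\in(a,b)$. Fix $\lambda\in(0,1)$, and put $T=T_n(0)$ and $\sigma=\lambda^6T$. There are a prior $H$ with all moments finite and constants $r,\beta,\gamma,\gamma_1>0$, with $[-4r,4r]\subset(a,b)$, such that for each large $n$ some signed measure $\mu$ has the following properties.*

(a) $|\mu|\le CT^2n^{\lambda/2}H$.

(b) *$|F_\mu(x)|\le e^{-\gamma_1T}F_H(x)$ for $x\in(a,b)$ with $|x|\ge2r$.*

(c) *With $W(z)=\{\sinh(\beta z)/(\beta z)\}^4$, the difference $F_\mu(x)-W(x)e^{-\gamma Tx^2}k_\sigma(x)$ and its derivative are $O(e^{-\gamma_1T})$ uniformly on $[-2r,2r]$.*

**PROOF.** *Step 1: the prior $H$.* Since $0\in(a,b)$, the function $\kappa$ is bounded below and grows at least linearly. By convexity,

$$\kappa(\lambda\theta)\le\lambda\kappa(\theta)\le\kappa(\theta)+C. \tag{2.13}$$

Let $H$ have density proportional to $\exp\{\kappa(\theta)-\kappa(\theta/\lambda)\}$ on $\lambda\Omega$. This expression is at most $\exp\{-(1-\lambda)\kappa(\theta/\lambda)\}$, so $H$ is well defined and has all moments.

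Now $F_H(x)$ is a constant multiple of $\int e^{\lambda x\vartheta-\kappa(\vartheta)}d\vartheta$. Given $\theta\in\Omega$, restrict this integral to $\vartheta=\lambda\theta+(1-\lambda)s$, where $sx\ge0$ and $|s|$ is at most a small constant. There the exponent is at least $\lambda^2x\theta-\kappa(\theta)-C$. Taking the supremum over $\theta$ gives

$$e^{Q(\lambda^2x)}\le CF_H(x),\qquad a<x<b. \tag{2.14}$$

*Step 2: an analytic function.* The function $u(z)=\lambda U_n(\lambda^3z)$ is subharmonic on $S'=\lambda^{-3}S$. By (2.9), we can fix $r$ so that $u(z)\ge\lambda^5T|y|-C$ for $|z|\le4r$. Put $\gamma=\lambda^5(1-\lambda)/(8r)$ and $\Phi(z)=e^{-\gamma Tz^2}k_\sigma(z)$. For $|z|\le4r$,

$$|\Phi|e^{-u}\le CT^2\exp\{-8r\gamma T|y|+2\gamma Ty^2-\gamma T|z|^2\}\le CT^2e^{-\gamma T|z|^2}. \tag{2.15}$$

For $D\subseteq S'$, write $\|g\|_D^2=\iint_D|g|^2e^{-2u}(1+|z|^2)^{-2}\,dx\,dy$. Theorem 4.4.2 of Hörmander (1990), in one variable, says the following. On an open set $S'\subseteq\mathbb C$ with $u$ subharmonic, the equation $\partial w/\partial\bar z=g$ has a solution with $\|w\|_{S'}^2\le\iint|g|^2e^{-2u}$, whenever the right side is finite.

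Let $\chi$ be a smooth radial cutoff that equals $1$ on $|z|\le3r$ and is supported in $|z|<4r$. Apply the theorem to $g=\Phi\,\partial\chi/\partial\bar z$. Averaging $w(z)$ with $\overline{w(\bar z)}$ gives another solution with the same bound. We may therefore assume that the analytic function $\Psi=\chi\Phi-w$ is real on the real axis. By (2.15),

$$\|\Psi\|_{S'}\le CT^2,\qquad \|\Psi\|_{S'\cap\{|z|>r\}}+\|\Psi-\Phi\|_{\{|z|<3r\}}\le CT^2e^{-\gamma r^2T}. \tag{2.16}$$

*Step 3: pointwise bounds.* If $g$ is analytic on a disc $D\subset S'$ with center $z$ and radius $\rho\le1$, the mean value inequality and Cauchy's estimate give

$$|g(z)|+\rho|g'(z)|\le C\rho^{-1}(1+|z|^2)\exp\Big(\sup_Du\Big)\|g\|_D. \tag{2.17}$$

By the convexity and growth of $Q$, there are small $\rho_0,\beta>0$ such that, for $\lambda^2x\in(a,b)$ and $|t|\le2\rho_0$,

$$Q(\lambda^3x+t)\le\lambda Q(\lambda^2x)+(1-\lambda)Q\Big(\frac t{1-\lambda}\Big)\le Q(\lambda^2x)-8\beta|x|+C=:M(x).$$

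Put $F=W\Psi$, and note that $|W(z)|\le Ce^{4\beta|x|}(1+|z|^2)^{-2}$. On the disc of radius $\rho_0$ about $z\in\lambda^{-2}S$, we have $u\le M(x)+\lambda L$. Hence (2.16) and (2.17) yield

$$|F(z)|\le CT^2n^{\lambda/2}(1+|z|^2)^{-1}e^{Q(\lambda^2x)},\qquad z\in\lambda^{-2}S. \tag{2.18}$$

About a real point $x\in(a,b)$, use instead the radius $\rho=\rho_0/\{(1+x^2)T\}$. By (2.8) and $T\asymp\Lambda_n$, we have $u\le M(x)+C$ on this disc. Applying (2.17) to $\Psi$ gives

$$|F(x)|\le CT^3e^{-\gamma r^2T}e^{Q(\lambda^2x)},\qquad |x|\ge2r.$$

Applying it to $\Psi-\Phi$ bounds this difference and its derivative by $CT^4e^{-\gamma r^2T}$ on $[-2r,2r]$. In view of (2.14), $F$ has properties (b) and (c) with $\gamma_1=\gamma r^2/2$.

*Step 4: inversion.* Define

$$g(\theta)=\frac1{2\pi}\int_{\mathbb R}F(x+iy)e^{-(x+iy)\theta}\,dy .$$

This is real. By (2.18) and Cauchy's theorem, it does not depend on $x\in\lambda^{-2}(a,b)$. Optimizing over $x$ and using (2.13), we obtain

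$$|g(\theta)|\le CT^2n^{\lambda/2}e^{-\kappa(\theta/\lambda^2)}\le CT^2n^{\lambda/2}e^{-\kappa(\theta/\lambda)}.$$

Thus $g$ vanishes outside $\lambda\Omega$, and $d\mu=g(\theta)e^{\kappa(\theta)}d\theta$ satisfies (a). Fourier inversion gives $F_\mu=F$ on $(a,b)$. □

**PROOF OF THEOREM 2.1.** Translate $x$ so that $c_{G_0}=0$, and write $F_0=F_{G_0}$. Fix $\lambda\in(0,1)$ and take $H$ and $\mu$ from Lemma 2.2. Put $A=\sigma^3/(3\pi)$ and $\varepsilon=T^{-2}$. For $|t|\le n^{-1/2}$, define

$$G_t=\{1-\varepsilon-t\mu(\Omega)\}G_0+\varepsilon H+t\mu .$$

The symbols $G_0$ and $F_0$ will always refer to the given prior. Since $T=O(\log n)$, property (a) gives $|t\mu|\le\varepsilon H/2$ for large $n$. Hence $G_t$ is a prior, and

$$G_t\ge(1-2\varepsilon)G_0+\tfrac12\varepsilon H,\qquad |G_t-G_0|\le2\varepsilon(G_0+H). \tag{2.19}$$

All estimates below are uniform in $t$. On compact sets, $F_{G_t}-F_0$ and its derivatives are $O(\varepsilon)$. So $G_t\in\mathscr G^*$ for large $n$, and its critical point satisfies $c(t)=O(T^{-2})$.

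By (b), (c) and (2.12),

$$\mu(\Omega)=\int mF_\mu\,dx=O(T\log T)=o(A^{1/2}),\qquad F_\mu'(c(t))=A(1+o(1)).$$

Differentiating the identity $F_{G_t}'(c(t))=0$ in $t$, we find

$$c'(t)=-(1+o(1))\,A/F_0''(0). \tag{2.20}$$

The Fisher information about $t$ in one observation is

$$I(t)=\int\frac{\{F_\mu-\mu(\Omega)F_0\}^2}{F_{G_t}}\,m\,dx .$$

By (2.19), $\mu(\Omega)^2\int mF_0^2/F_{G_t}=o(A)$. By (b) and (2.19), the region $|x|\ge2r$ contributes at most $2\varepsilon^{-1}e^{-2\gamma_1T}=o(1)$ to $\int mF_\mu^2/F_{G_t}$.

On $[-2r,2r]$ we use (c). The probability density $k_\sigma^2/A$ puts mass $1-o(1)$ on $|x|\le T^{-2/3}$. The function $W^2e^{-2\gamma Tx^2}m/F_{G_t}$ is bounded on $[-2r,2r]$, and tends to $m(0)/F_0(0)$ uniformly on $|x|\le T^{-2/3}$. Therefore

$$I(t)=(1+o(1))\,A\,m(0)/F_0(0). \tag{2.21}$$

The van Trees inequality [Gill and Levit (1995)] applies to this family, whose densities are affine in $t$. Let $\nu$ be a smooth density on the parameter interval that vanishes at its ends. The inequality states that every estimator $\hat c$ satisfies

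$$\int E_t(\hat c-c(t))^2\,\nu(t)\,dt\ge\frac{(\int c'\nu)^2}{n\int I\nu+\int\nu'^2/\nu}.$$

For $\nu(t)=n^{1/2}\cos^2(\pi n^{1/2}t/2)$, we have $\int\nu'^2/\nu=\pi^2n=o(nA)$. Thus (2.20) and (2.21) give

$$\sup_tE_t(\hat c-c(t))^2\ge(1+o(1))\frac{A\,F_0(0)}{n\,m(0)F_0''(0)^2}. \tag{2.22}$$

It remains to pass from estimators to tests. Fix $r_1>0$ so small that, for large $n$,

$$m(x)|F_{G_t}'(x)|\ge\lambda\,m(0)F_0''(0)\,|x-c(t)|,\qquad |x|\le r_1.$$

Given $\phi_n$, put $\hat c=r_1-\int_{-r_1}^{r_1}\phi_n\,dx$. Then $\hat c-c(t)=\int_{-r_1}^{r_1}(\phi_{G_t}-\phi_n)\,dx$. The integrand is bounded by $1$ in absolute value, and it has opposite signs on the two sides of $c(t)$. So on one side its absolute value has integral at least $|\hat c-c(t)|$. It follows that

$$\int_{-r_1}^{r_1}|x-c(t)|\,|\phi_n-\phi_{G_t}|\,dx\ge\tfrac12(\hat c-c(t))^2 .$$

Combining this with (2.3) and (2.22),

$$\sup_t\Delta_n(G_t,\phi_n)\ge(1+o(1))\frac{\lambda A}{2nv_{G_0}}=(1+o(1))\,\lambda^{19}\Delta_n^*(G_0),$$

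uniformly in $\phi_n$. Let $\lambda\uparrow1$. □

We now evaluate the bound in three settings.

**EXAMPLE 2.1 (A finite endpoint).** Suppose that $a$ or $b$ is finite. Put $d(c)=(b-a)\sin\{\pi(c-a)/(b-a)\}$ if both are finite. Put $d(c)=\pi(c-a)$ if $b=\infty$, and $d(c)=\pi(b-c)$ if $a=-\infty$.

**COROLLARY 2.1.** *In Example 2.1, $T_n(c)\sim(\log n)/d(c)$ uniformly on compact intervals, whatever $m$ is. Hence*

$$\Delta_n^*(G)\sim\frac{(\log n)^3}{6\pi\,d(c_G)^3\,v_G\,n}.$$

*For the scale exponential family $\theta e^{-\theta x}$, whose natural parameter is $-\theta$, this is $(\log n)^3/(6\pi^4c_G^3v_Gn)$.*

**PROOF.** The function in (2.10) is

$$\omega_{a',b'}(z)=\frac2\pi\arg\tan\frac{\pi(z-a')}{2(b'-a')}.$$

As $a'\downarrow a$ and $b'\uparrow b$, it converges locally uniformly to a harmonic function $\omega$. This limit satisfies $0\le\omega\le1$, vanishes on $(a,b)$, and has $\partial_y\omega(c)=2/d(c)$. Lemma 2.1(i) gives $U_n\ge L\omega$. Together with (2.10), this shows that $U_n/L\to\omega$ locally uniformly. Now divide (2.9) at $z=c+iy$ by $Ly$, and let $n\to\infty$ and then $y\downarrow0$. □

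**EXAMPLE 2.2 [Normal $(\theta,1)$ family].** Here $Q$ is a quadratic with $Q''=1$.

**COROLLARY 2.2.** *In Example 2.2, $T_n(c)=(\log n)^{1/2}$ and $\Delta_n^*(G)=(\log n)^{3/2}/(6\pi v_Gn)$.*

**PROOF.** Let $\tau=(2L)^{1/2}$. Define $U=Q+\tau|y|-y^2/2$ for $|y|\le\tau$, and $U=Q+L$ otherwise. This function is admissible, and it is harmonic for $0<|y|<\tau$. If $u$ is admissible, then $u-U\le L$ everywhere, and $u-U\le0$ for $y=0$ and for $|y|\ge\tau$. The maximum principle gives $u\le U$. Hence $U_n=U$. □

**EXAMPLE 2.3 (Bounded parameter space).** Let $\Omega$ have finite length $\ell$, which forces $(a,b)=\mathbb R$. The families generated by the Laplace, logistic and hyperbolic secant densities are of this kind.

**COROLLARY 2.3.** *In Example 2.3, $T_n(c)\sim(\ell/\pi)\log\log n$ uniformly on compact intervals. Hence $\Delta_n^*(G)\sim\ell^3(\log\log n)^3/(6\pi^4v_Gn)$.*

**PROOF.** As $x\to\pm\infty$, $Q(x)/x$ tends to the corresponding endpoint of $\Omega$. Hence $\Lambda_n\sim\ell\log L$ and $L\,P1_{I_0^c}(i)=O(1)$. By Lemma 2.1(i) and (2.7), $U_n(i)=\Lambda_n/\pi+O(1)$. Apply (2.11). □

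Intermediate rates also occur. If $m(x)\propto\exp(-|x|^\alpha)$ with $\alpha>1$, then $Q(x)\asymp|x|^\alpha$ at infinity and $\Lambda_n\asymp L^{1-1/\alpha}$. The bound is then of order $(\log n)^{3-3/\alpha}/n$.

## 3. Kernel EB rules that attain the bound

Let $\bar f(x)=\sup_\theta f(x|\theta)=m(x)e^{Q(x)}$ be the maximized likelihood. We require that it not be too small in the tails:

$$\Gamma_n:=\int_a^b\frac{\min\{L,\log_+(1/\bar f(x))\}}{1+x^2}\,dx=o(\Lambda_n). \tag{3.1}$$

**LEMMA 3.1.** *Condition (3.1) holds if $a$ or $b$ is finite. It also holds if $m$ is log-concave.*

**PROOF.** By dominated convergence, $\Gamma_n=o(L)$ for every family. If an endpoint is finite, then $Q=\infty$ on a half-line, so $\Lambda_n\asymp L$.

Now let $(a,b)=\mathbb R$, and let $q=-\log m$ be convex with right derivative $q'$. For large $x>0$, take $\theta=q'(x)-1/x\ge0$ and put $B(t)=q(t)-q(x)-\theta(t-x)$. By convexity, $B(t)\ge(t-x)/x$ for all $t$. For $t<0$ we also have

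$$B(t)\ge B(0)+q(t)-q(0)\ge q(t)-q(0)-1.$$

Hence $\theta\in\Omega$ and $1/f(x|\theta)=\int e^{-B(t)}dt\le ex+C$. The left tail is treated in the same way. So $\Gamma_n=O(1)$. □

The next lemma supplies the kernels.

**LEMMA 3.2.** *Assume (3.1). Fix a compact interval $J\subset(a,b)$ and $\eta\in(0,1)$. Then fix any sufficiently small $r>0$ and any $\xi>0$. For $c\in J$, put*

$$w_c(x)=\begin{cases}1,&|x-c|\le r,\\ \xi\,m(x)e^{-Q(x)},&\text{otherwise},\end{cases}\qquad B_c^2=\frac{(1+4\eta)^3T_n(c)^3}{3\pi}.$$

*For all large $n$ and every $c\in J$, there is a real function $K_c$ on $(a,b)$ such that, for all priors $G$,*

$$\int\frac{K_c^2}{w_c}\,dx\le B_c^2,\qquad \Big|F_G'(c)-\int K_cF_G\,dx\Big|\le\eta B_cn^{-1/2}. \tag{3.2}$$

**PROOF.** Write $\|F\|_c^2=\int F^2w_c\,dx$. This is finite for $F=F_\mu$, because $F_\mu^2me^{-Q}\le\|\mu\|\,m|F_\mu|$. We first prove that every finite signed measure $\mu$ satisfies

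$$|F_\mu'(c)|\le B_c\max\{\|F_\mu\|_c,\ \eta n^{-1/2}\|\mu\|\}. \tag{3.3}$$

By homogeneity, assume that the maximum is $1$. Put $F=F_\mu$ and $T=T_n(c)$. All estimates below are uniform in $\mu$ and $c$.

Let $g=(\log|\eta F|-Q)_+$ on $(a,b)$, and $g=0$ elsewhere. By (2.2), $\log|\eta F|\le Q+L$ on $S$, so $g\le L$. Lemma 2.1(i) applies to $\log|\eta F|-Pg$ and gives

$$\log|\eta F|\le U_n+Pg\qquad\text{on } S\cap\{y>0\}.$$

By the definition of $w_c$, on $(a,b)$ we have

$$g\le\tfrac12\log(1+F^2w_c)+\tilde g,\qquad \tilde g=\min\{L,\ C+\log_+(1/\bar f)\}.$$

Extend both terms by zero. Jensen's inequality bounds the Poisson integral of the first term by $\frac12\log\{1+1/(\pi y)\}$. The function $\tilde g$ is bounded near $J$, uniformly in $n$. Hence $P\tilde g\le C(1+\Gamma_n)=o(T)$ for $|x-c|\le r$ and $0<y\le r$. For small $r$, (2.9) and symmetry now yield

$$|F(c+z)|\le(1+1/|y|)^{1/2}\exp\{(1+\eta)T|y|+o(T)\},\qquad |x|,|y|\le r. \tag{3.4}$$

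Put $\sigma=(1+3\eta)T$ and $\Psi(z)=F(c+z)e^{-\eta Tz^2/r}$. On the boundary of the square $|x|,|y|\le r$, (3.4) gives

$$|\Psi(z)|e^{-\sigma|y|}\le(1+1/|y|)^{1/2}e^{-\eta rT+o(T)}. \tag{3.5}$$

Let $\gamma_+$ and $\gamma_-$ be the upper and lower halves of this boundary, both oriented from $-r$ to $r$. For real $|s|<r$, the residue theorem gives

$$\int_{-r}^r\Psi(x)\frac{\sin\sigma(x-s)}{\pi(x-s)}\,dx=\Psi(s)+\frac1{2\pi i}\int_{\gamma_+}\frac{\Psi(z)e^{i\sigma(z-s)}}{z-s}\,dz-\frac1{2\pi i}\int_{\gamma_-}\frac{\Psi(z)e^{-i\sigma(z-s)}}{z-s}\,dz.$$

Differentiate at $s=0$. The singularity in (3.5) is integrable, so the contour terms contribute $O(Te^{-\eta rT+o(T)})=o(1)$. We have $\Psi'(0)=F'(c)$ and $\int_{-r}^r\Psi^2\le1$. Thus, by the Cauchy–Schwarz inequality and (2.12),

$$|F'(c)|\le\Big|\int_{-r}^r\Psi k_\sigma\,dx\Big|+o(1)\le\Big(\frac{\sigma^3}{3\pi}\Big)^{1/2}+o(1)\le B_c.$$

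This proves (3.3).

Give the pairs $(F,\mu)$, with $F\in L^2(w_c)$, the norm $\max\{\|F\|_c,\eta n^{-1/2}\|\mu\|\}$. By (3.3), the functional $(F_\mu,\mu)\mapsto F_\mu'(c)$ has norm at most $B_c$ on its domain. Extend it to all pairs by the Hahn–Banach theorem. By the Riesz theorem, the extension has the form $\int K_cF\,dx+b(\mu)$, where $\int K_c^2/w_c\le B_c^2$ and $|b(\mu)|\le\eta B_cn^{-1/2}\|\mu\|$. This gives (3.2). □

Like Karunamuni (1996), we seek uniformity over priors whose critical point is confined to an interval and for which $mF_G'$ has slope bounded below at that point. For a compact interval $J\subset(a,b)$ and $\delta>0$, let

$$\mathscr G(J,\delta)=\{G\in\mathscr G:\ c_G\in J,\ v_Gf_G(c_G)\ge\delta\}.$$

By (2.2), each $G\in\mathscr G$ has a total variation neighborhood contained in one of these classes.

**THEOREM 3.1.** *Assume (3.1). There is a sequence of monotone EB tests $\hat\phi_n=1_{\{x>\hat c_n\}}$, depending only on the family and on $\theta_0$, such that for every nonempty class $\mathscr G(J,\delta)$,*

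$$\limsup_{n\to\infty}\ \sup_{G\in\mathscr G(J,\delta)}\frac{\Delta_n(G,\hat\phi_n)}{\Delta_n^*(G)}\le1. \tag{3.6}$$

**PROOF.** First fix $J$, $\delta$ and $\eta\in(0,1/2)$. All estimates are uniform over $\mathscr G(J,\delta)$. Each derivative of $F_G$ is bounded near $J$, and $s_G=F_G''(c_G)$ is bounded away from zero. The Cauchy–Schwarz inequality gives $(F_G'')^2\le F_GF_G^{(4)}$. So $p_G=F_G(c_G)/m(c_G)$ is also bounded away from zero.

In Lemma 3.2, take $0<\xi\le\inf_Gp_G$, and take $r$ so small that $F_G(x)/m(x)\le(1+\eta)p_G$ for $|x-c_G|\le2r$. Since $F_G\le e^Q$, we then have

$$F_G/m\le(1+\eta)\,p_G/w_c\ \text{ on }(a,b)\qquad\text{whenever }|c-c_G|\le r. \tag{3.7}$$

*Step 1: a pilot estimate.* Let $n_1=\lfloor\eta n\rfloor$ and $h_n=n^{-1/25}$. Let $K$ be a smooth, compactly supported kernel with integral $1$ and vanishing moments of orders $1,\dots,9$. Near $J$, put

$$\tilde F(x)=\frac1{n_1h_n}\sum_{j\le n_1}\frac{K((x-X_j)/h_n)}{m(X_j)}.$$

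The biases of $\tilde F'$ and $\tilde F''$ as estimates of $F_G'$ and $F_G''$ are $O(h_n^{10})=O(n^{-2/5})$. Both estimates are averages of terms bounded by $Ch_n^{-3}$.

Take a grid in $J$ with $O(n^{1/3})$ points and mesh at most $n^{-1/3}$. Let $\mathcal E$ be the event that both errors are at most $n^{-1/3}$ at every grid point. Hoeffding's inequality gives

$$P(\mathcal E^c)\le Cn^{1/3}\exp(-n^{7/75}/C)=O(n^{-2}).$$

Let $\tilde c$ be the first grid point that minimizes $|\tilde F'|$. Let $\tilde s=\tilde F''(\tilde c)$ if this is positive, and $\tilde s=1$ otherwise. On $\mathcal E$ we have $|F_G'(\tilde c)|\le Cn^{-1/3}$. Since $F_G'$ is increasing and has slope bounded away from zero near $c_G$, it follows that

$$\tilde c-c_G=O(n^{-1/3}),\qquad \tilde s-s_G=O(n^{-1/3})\qquad\text{on }\mathcal E. \tag{3.8}$$

*Step 2: one Newton step.* From the remaining observations, compute the kernel estimate

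$$Z=\frac1{n-n_1}\sum_{j>n_1}\frac{K_{\tilde c}(X_j)}{m(X_j)}.$$

Let $\hat c$ be the point of $J\cap[\tilde c-n^{-1/4},\tilde c+n^{-1/4}]$ nearest to $\tilde c-Z/\tilde s$.

Condition on a pilot sample in $\mathcal E$, and write $E'$ for the conditional expectation. By (3.2) and (3.7),

$$E'\{Z-F_G'(\tilde c)\}^2\le\frac{(1+\eta)p_GB_{\tilde c}^2}{n-n_1}+\frac{\eta^2B_{\tilde c}^2}{n}.$$

By (3.8) and Taylor's formula,

$$\tilde c-Z/\tilde s-c_G=-\{Z-F_G'(\tilde c)\}/\tilde s+O(n^{-2/3}).$$

For large $n$, the interval onto which we project contains $c_G$, so the projection cannot increase the error. Also $T_n(\tilde c)\sim T_n(c_G)$ by (2.11). Therefore

$$E'(\hat c-c_G)^2\le(1+C_1\eta+o(1))\,\frac{p_G\,T_n(c_G)^3}{3\pi n\,s_G^2}, \tag{3.9}$$

where $C_1$ does not depend on $\eta$.

*Step 3: the regret.* By (2.3), the regret of $1_{\{x>\hat c\}}$ is $E\int_{c_G}^{\hat c}mF_G'\,dx$. The integral is bounded because $\hat c\in J$, so $\mathcal E^c$ contributes $O(n^{-2})$. On $\mathcal E$ we have $|\hat c-c_G|\le2n^{-1/4}$, and the integral equals

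$$(1+o(1))\,m(c_G)s_G(\hat c-c_G)^2/2.$$

Since $m(c_G)p_G/s_G=1/v_G$, (3.9) shows that the regret is at most $(1+C_1\eta+o(1))\Delta_n^*(G)$.

*Step 4: removing $J$, $\delta$ and $\eta$.* Take compact intervals $J_k$ increasing to $(a,b)$. By Steps 1–3, for each $k$ there are a sequence of rules and an integer $N_k$ such that the regret is at most $(1+1/k)\Delta_n^*(G)$ for all $n\ge N_k$ and $G\in\mathscr G(J_k,1/k)$. We may take $N_k$ strictly increasing. Use the $k$th rule when $N_k\le n<N_{k+1}$. Each $\mathscr G(J,\delta)$ lies in $\mathscr G(J_k,1/k)$ for all large $k$, so (3.6) follows. □

**COROLLARY 3.1.** *Assume (3.1), and let $\mathscr O$ be a nonempty subset of some $\mathscr G(J,\delta)$ that is open in total variation. Then*

$$\inf_{\phi_n}\sup_{G\in\mathscr O}\Delta_n(G,\phi_n)\ \sim\ \sup_{G\in\mathscr O}\Delta_n(G,\hat\phi_n)\ \sim\ \sup_{G\in\mathscr O}\frac{T_n(c_G)^3}{6\pi n\,v_G}\ \asymp\ \frac{\Lambda_n^3}{n}.$$

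**PROOF.** The upper bound is Theorem 3.1. By Corollary 2.1 or (2.11), $T_n(c)\sim t_ns(c)$ uniformly on $J$, for some sequence $t_n$ and some positive continuous function $s$. The ratio $s(c_G)^3/v_G$ is bounded on $\mathscr O$. Apply Theorem 2.1 with $p=0$ at priors $G_0\in\mathscr O$ that approach its supremum. □

**REMARK 3.1.** Corollaries 2.1 and 2.2 of Karunamuni (1996) assert lower bounds of order $n^{-\alpha}$, with $\alpha<1$, over pairs $\{G_0,G_n\}$ in which $G_n\to G_0$ in total variation. Theorem 3.1 shows that such bounds cannot hold. For the normal family, the conflict was first pointed out by Liang (2000). Our Corollaries 2.1 and 2.2 give the correct values for both families.

**REMARK 3.2.** Condition (3.1) can fail only if $(a,b)=\mathbb R$ and $m$ is not log-concave. When it fails, Theorem 2.1 still holds, but we do not claim that it is sharp.

An upper bound is still available in that case. Condition (3.1) was used only to obtain $1+\Gamma_n=o(T)$ in Lemma 3.2. So the proofs of that lemma and of Theorem 3.1 apply to every family if $T_n(c)$ is replaced by $T_n(c)+\{L(1+\Gamma_n)\}^{1/2}$. When $(a,b)=\mathbb R$, this quantity is $o(\log n)$ by dominated convergence. Hence, over the classes $\mathscr O$ above, the minimax regret is $O((\log n)^3/n)$ for every family (1.1), and it is of exactly this order if and only if the sample space has a finite endpoint.
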